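# Duality gap bounds for higher-order fractional variational problems involving support functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a duality gap the weak duality theorem of Dhingra, Kailey, Ahmad and Sethi can certify. The higher-order functions are arbitrary, and the constant multipliers of the support functions are replaced by functions of total variation at most $N$. We consider problems with one objective, support functions in the numerator, and a parametric integrand that is a strongly convex–concave quadratic in the velocities with polynomial forcing. For compact convex sets the least gap is $O(N^{-2})$, and an example shows that the exponent is optimal. For polytopes it is at most $\exp(-cN^{1/d})$ for large $N$, where $d$ is the number of state variables. For every $r\ge1$, we construct a polyhedral example with $d=4r+4$ whose least gap is $\exp(-\Theta(N^{1/r}))$.

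**Mathematics Subject Classification.** 49N15, 90C32, 49J35.

**Keywords.** Variational problems, support functions, higher-order duality, duality gap, bounded variation.

## 1. Introduction

Symmetric duality for nonlinear programs goes back to Dantzig *et al.* [3], and Mond and Hanson [12] carried it over to variational problems. Mangasarian [10] introduced higher-order duals, and Mond and Schechter [13] treated symmetric duals containing support functions. Nondifferentiable fractional variational pairs were studied by Kailey and Gupta [7] and, at second order, by Kumar *et al.* [9]. Kaur *et al.* [8] considered higher-order fractional variational pairs. Recently, Dhingra *et al.* [4] combined these features under higher-order pseudoinvexity.

The model of [4] has two adjustable ingredients. The first is a collection of higher-order functions, which are almost unrestricted. The second consists of constant vectors $w,z$, which replace support functions by linear functions. The weak duality theorem [4, Thm. 3.1] compares the primal and dual values, and the strong duality theorem [4, Thm. 3.2] states conditions for their equality. A natural improvement is to let $w,z$ depend on time and then choose the best higher-order functions.

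We determine how far this improvement can go for the *regular* problems of Definition 2.3. These have one objective and a strongly convex–concave parametric integrand, quadratic in the velocities with polynomial forcing. Let $\Gamma(N)$ be the infimum of the gaps certified by weak duality when $(w,z)$ has total variation at most $N$ (Def. 3.1). The model of [4] is the case $N=0$, and every piecewise $C^1$ multiplier is covered by some finite $N$. For states in $\mathbb R^n\times\mathbb R^m$ and large $N$, we prove the following bounds on $\Gamma(N)$.

| Sets in the support functions | Upper bound for every regular problem | Lower bound for an explicit regular problem |
|---|---|---|
| Compact convex sets | $CN^{-2}$ | $cN^{-2}(\log N)^{-8}$, with $n=m=5$ |
| Polytopes | $\exp(-cN^{1/(n+m)})$ | $\exp(-CN^{1/r})$, with $n=m=2r+2$ |

In both examples the integrands are nonnegative polynomials, and there is a saddle point with Lipschitz derivative that meets all the boundary conditions. Even so, no higher-order functions and no multipliers of bounded variation certify a zero gap.

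The closest quantitative work known to us comes from optimal control. Fuller [5] found an optimal control with infinitely many switches; see also [15]. Caponigro *et al.* [2] estimated the error of approximation by controls of bounded variation, assuming that the switching times form one sequence with a known rate of convergence. Boarotto and Sigalotti [1] bounded the order of iterated accumulation of switches for generic single-input systems. Our polyhedral upper bound concerns a different class of problems, and it gives a rate without genericity or any assumption on the switching set. Our polyhedral example nests self-similar arcs of Fuller's type. The other example is in the spirit of Sussmann's observation [14] that arbitrary measurable controls can be optimal, although here the irregularity is placed in a convex set.

Section 2 defines the class of problems. Section 3 reduces the estimation of $\Gamma(N)$ to an approximation problem. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 concludes the paper.

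## 2. Notations and preliminaries

Let $\mathcal I=[0,T]$. Integrals are over $\mathcal I$ unless otherwise indicated, $\|\cdot\|$ is the $L^2$ norm, and $\operatorname{Var}$ denotes total variation. Vector inequalities are componentwise. A *path* is a piecewise smooth function that vanishes, together with its derivative, at both ends of $\mathcal I$. Smooth nonnegative paths are dense in the nonnegative cone of $H_0^1$.

We write $f(x,y)$ for $f(t,x,\dot x,y,\dot y)$ and $D$ for $d/dt$. Positive constants $c,C$ may change from line to line and depend only on the problem.

For a compact convex set $B$, put
$$\mathcal S(x|B)=\max_{w\in B}w^Tx,\qquad \partial\mathcal S(x|B)=\{w\in B:w^Tx=\mathcal S(x|B)\}.$$

**Definition 2.1** ([4]). The functional $\int\phi(t,x,\dot x)$ is *higher-order pseudoinvex* at $u$ with respect to $\eta$ and $\mathfrak H$ if, for all paths $x$ and auxiliary functions $p$,
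$$\int\eta(x,u)^T\{\phi_x(u)-D\phi_{\dot x}(u)+\nabla_p\mathfrak H\}\ge0
\ \Longrightarrow\ 
\int\phi(x)\ge\int\{\phi(u)+\mathfrak H-p^T\nabla_p\mathfrak H\}.$$
Here $\mathfrak H$ is evaluated at $(t,u,\dot u,p)$.

Let $\hat B\subset\mathbb R^n$ and $\hat D\subset\mathbb R^m$ be nonempty compact convex sets, and put $\Omega=\hat B\times\hat D$ and $d=n+m$. Consider
$$L=\tfrac12\dot x^TA_1\dot x+\dot x^TK\dot y-\tfrac12\dot y^TA_2\dot y+b_1(t)^T\dot x-b_2(t)^T\dot y+c_0.\tag{1}$$
The matrices are constant, $A_1,A_2$ are symmetric positive definite, and $b_1,b_2$ are polynomials. Let $\mathcal Q(x,y)$ be the integral of the first three terms of (1), and put
$$M=\begin{pmatrix}A_1&K\\-K^T&A_2\end{pmatrix},\qquad a=(\dot b_1,\dot b_2).$$
We call a matrix *coercive* if its symmetric part is positive definite. Thus $M$ is coercive.

**Lemma 2.2.** *There are $\bar\xi=(\bar x,\bar y)\in W^{2,\infty}\cap H_0^1$ and bounded measurable functions $\bar\omega,\bar\nu$ such that, almost everywhere,*
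$$\bar\mu:=M\ddot{\bar\xi}+a=\bar\omega-\bar\nu,\qquad
\bar\omega\in\partial\mathcal S(\bar\xi|\Omega),\qquad
\bar\xi\ge0,\quad\bar\nu\ge0,\quad\bar\nu^T\bar\xi=0.\tag{2}$$

*Proof.* We use the standard penalty method. Put $\xi^-=\max(-\xi,0)$. The equation
$$M\ddot\xi+a=\operatorname{proj}_\Omega(\xi/\varepsilon)-\xi^-/\varepsilon$$
has a solution in $H_0^1\cap H^2$, since the associated operator on $H_0^1$ is Lipschitz and strongly monotone. Multiply by $\ddot\xi$ and use $\int(\xi^-)^T\ddot\xi=\|D\xi^-\|^2\ge0$. This bounds $\ddot\xi$, and hence $\xi^-/\varepsilon$, in $L^2$ uniformly in $\varepsilon$. Moreover,
$$\xi^T\operatorname{proj}_\Omega(\xi/\varepsilon)\ge\mathcal S(\xi|\Omega)-C\varepsilon,\qquad \int\xi^T\xi^-/\varepsilon=O(\varepsilon).$$
Along a sequence $\varepsilon\to0$, the solutions converge uniformly and the terms of the equation converge weakly in $L^2$. The limits satisfy (2).

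Finally, $\ddot{\bar\xi}_i=0$ almost everywhere on $\{\bar\xi_i=0\}$, so $\bar\nu^T\ddot{\bar\xi}=0$. Multiplying (2) by $\ddot{\bar\xi}$ shows that $\ddot{\bar\xi}$ is bounded. Hence $\bar\nu$ is bounded. □

We fix such a solution and write $\bar\mu=(\bar\mu_1,\bar\mu_2)$. By (2),
$$\bar\mu_1^Tx\le\mathcal S(x|\hat B),\qquad \bar\mu_2^Ty\le\mathcal S(y|\hat D)\qquad(x,y\ge0),\tag{3}$$
with equality at $\bar x$ and $\bar y$.

**Definition 2.3.** The problem with data $(f,g,\hat B,\hat D)$ is *regular* if:

(i) $f$ and $g$ are smooth, $f\ge0$, and $1\le g\le C(1+|x|^2+|\dot x|^2+|y|^2+|\dot y|^2)$;

(ii) for some $\theta>0$, the parametric integrand $L=f-\theta g$ has the form (1), and
$$\int\{L(\bar x,\bar y)+\mathcal S(\bar x|\hat B)-\mathcal S(\bar y|\hat D)\}=0.$$

For a regular problem, expansion around $\bar\xi$ gives
$$\int\{L(x,y)+\bar\mu_1^Tx-\bar\mu_2^Ty\}=\mathcal Q(x-\bar x,y-\bar y)\qquad(x,y\in H_0^1).\tag{4}$$
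By (3) and (4), $\bar\xi$ is a saddle point, over nonnegative functions, of the ratio of $\int\{f+\mathcal S(x|\hat B)-\mathcal S(y|\hat D)\}$ to $\int g$. Its value is $\theta$.

**Remark 2.4.** We obtain examples by the classical skew-symmetric construction of self-dual programs [11]. Let $M_0$ be coercive, $a_0$ a polynomial and $B$ a compact convex set. Suppose that a nonnegative $\xi_0\in W^{2,\infty}\cap H_0^1$ satisfies
$$M_0\ddot\xi_0+a_0\in\partial\mathcal S(\xi_0|B).\tag{5}$$
Take
$$A_1=A_2=\tfrac12(M_0+M_0^T),\qquad K=\tfrac12(M_0-M_0^T),\qquad b_1=b_2=\int_0^ta_0,\qquad c_0=0.$$
Let $\hat B=\hat D=B$, $g=1+|\dot y|^2$ and $f=L+\theta g$. For large $\theta$ we have $f\ge0$. The problem is then regular and has polynomial integrands, with $\bar x=\bar y=\xi_0$, $\bar\nu=0$ and $\bar\mu_1=\bar\mu_2=M_0\ddot\xi_0+a_0$.

## 3. Higher-order dual formulation

We take the pair of [4] with one objective and no support functions in the denominator. We allow time-dependent multipliers $w(t)\in\hat B$ and $z(t)\in\hat D$.

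Let $\mathfrak H_1,\mathfrak K_1$ be differentiable functions of $(t,x,\dot x,y,\dot y,p)$, and let $\mathfrak H_2,\mathfrak K_2$ be differentiable functions of $(t,u,\dot u,v,\dot v,q)$. For paths $x,y,u,v$, the problems are as follows.

**(P)** Minimize
$$\hat m=\frac{\int\{f(x,y)+\mathcal S(x|\hat B)-y^Tz+\mathfrak H_1-p^T\nabla_p\mathfrak H_1\}}{\int\{g(x,y)+\mathfrak K_1-p^T\nabla_p\mathfrak K_1\}}$$
subject to $x\ge0$, $\mathcal R_1\le0$ and $y^T\mathcal R_1\ge0$, where
$$\mathcal R_1=f_y-Df_{\dot y}-z+\nabla_p\mathfrak H_1-\hat m(g_y-Dg_{\dot y}+\nabla_p\mathfrak K_1).$$

**(D)** Maximize
$$\hat n=\frac{\int\{f(u,v)-\mathcal S(v|\hat D)+u^Tw+\mathfrak H_2-q^T\nabla_q\mathfrak H_2\}}{\int\{g(u,v)+\mathfrak K_2-q^T\nabla_q\mathfrak K_2\}}$$
subject to $v\ge0$, $\mathcal R_2\ge0$ and $u^T\mathcal R_2\le0$, where
$$\mathcal R_2=f_x-Df_{\dot x}+w+\nabla_q\mathfrak H_2-\hat n(g_x-Dg_{\dot x}+\nabla_q\mathfrak K_2).$$

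As in [4], the numerators must be nonnegative and the denominators positive.

**Definition 3.1.** A *certificate* consists of functions $\mathfrak H_i,\mathfrak K_i,\eta_i$ and feasible points of (P) and (D) such that:

(i) $\int\{f(\cdot,v)+(\cdot)^Tw-\hat ng(\cdot,v)\}$ is higher-order pseudoinvex at $u$ with respect to $\eta_1$ and $\mathfrak H_2-\hat n\mathfrak K_2$;

(ii) $\int\{-f(x,\cdot)+(\cdot)^Tz+\hat mg(x,\cdot)\}$ is higher-order pseudoinvex at $y$ with respect to $\eta_2$ and $-\mathfrak H_1+\hat m\mathfrak K_1$;

(iii) $\eta_1(x',u)+u\ge0$ and $\eta_2(v',y)+y\ge0$ for all nonnegative paths $x',v'$.

We define $\Gamma(N)$ as the infimum of $\hat m-\hat n$ over all certificates with $\operatorname{Var}(w,z)\le N$.

These are the hypotheses of [4, Thm. 3.1]. We read its sign conditions as properties of the maps $\eta_i$, valid for every nonnegative first argument, as they are in the application in [4]. Its remaining hypothesis follows from $g\ge1$.

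At the given $p$ and $q$, identity (4) turns the conclusions of the implications in (ii) and (i) into
$$\mathcal Q(x-\bar x,v'-\bar y)+\int\{\mathcal S(x|\hat B)-\bar\mu_1^Tx\}+\int(\bar\mu_2-z)^Tv'\le(\hat m-\theta)\int g(x,v'),\tag{6}$$
$$\mathcal Q(x'-\bar x,v-\bar y)-\int\{\mathcal S(v|\hat D)-\bar\mu_2^Tv\}-\int(\bar\mu_1-w)^Tx'\ge(\hat n-\theta)\int g(x',v).\tag{7}$$
The respective premises are $\int\eta_2^T\mathcal R_1\le0$ and $\int\eta_1^T\mathcal R_2\ge0$. The higher-order functions do not appear in (6) or (7).

**Lemma 3.2** (Lower estimate). *Every certificate of a regular problem satisfies $\hat n\le\theta\le\hat m$. If $\varphi\in H_0^1$, $\bar y+\varphi\ge0$ and $\|\dot\varphi\|\le1$, then*
$$\hat m-\theta\ge c\Big\{\int(\bar\mu_2-z)^T(\bar y+\varphi)-C\|\dot\varphi\|^2\Big\}.\tag{8}$$

*Proof.* For a nonnegative path $v'$, feasibility gives
$$\eta_2^T\mathcal R_1=(\eta_2+y)^T\mathcal R_1-y^T\mathcal R_1\le0.$$
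Hence (6) holds, and by density it holds for all nonnegative $v'\in H_0^1$. The same argument applies to (7). Taking $v'=\bar y$ and $x'=\bar x$ and using (3), we get $\hat n\le\theta\le\hat m$.

Now take $v'=\bar y+\varphi$ and put $s=\|\dot x-\dot{\bar x}\|^2$. We have $\mathcal Q(x-\bar x,\varphi)\ge cs-C\|\dot\varphi\|^2$ and $\int g(x,v')\le C(1+s)$. If $X$ denotes the expression in braces in (8), then (6) gives
$$C(1+s)(\hat m-\theta)\ge cs+X.$$
There is nothing to prove if $X\le0$. Otherwise $0<X\le C$, and the right side is at least a constant multiple of $X(1+s)$. □

For a bounded measurable function $\mu$, define
$$E(\mu)=\int(\bar\mu-\mu)^T\bar\xi+\sup_{t\in\mathcal I}\Big|\int_0^t(\bar\mu-\mu)\Big|^2.$$

**Lemma 3.3** (Upper estimate). *For a regular problem, let $\mu=\omega-\nu$, where $\omega(t)\in\Omega$, $\operatorname{Var}\omega\le N$, and $\nu\ge0$ is bounded and measurable. If $E(\mu)$ is sufficiently small, then $\Gamma(N)\le CE(\mu)$.*

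*Proof.* Put $E=E(\mu)$ and fix a small $\varepsilon>0$. By mollification we may assume that $\omega=(w,z)$ and $\nu=(\nu_1,\nu_2)$ are smooth. This preserves the constraints and increases $E(\mu)$ by at most $\varepsilon$.

By (3), both $(\bar\mu_1-\mu_1)^T\bar x$ and $(\bar\mu_2-\mu_2)^T\bar y$ are nonnegative. Integration by parts therefore gives, for every $v'\in H_0^1$,
$$\int(\bar\mu_2-\mu_2)^Tv'\le E+\varepsilon+C\sqrt{E+\varepsilon}\,\|\dot v'-\dot{\bar y}\|.$$
Also,
$$\mathcal Q(x-\bar x,v'-\bar y)\le C\|\dot x-\dot{\bar x}\|^2-c\|\dot v'-\dot{\bar y}\|^2.$$
Choose smooth nonnegative paths $x,v$ sufficiently close to $\bar x,\bar y$ in $H^1$. The left side of (6) is then at most $C(E+\varepsilon)-\int\nu_2^Tv'$. In the same way, the left side of (7) is at least $-C(E+\varepsilon)+\int\nu_1^Tx'$.

Put $\hat m=\theta+C_1(E+\varepsilon)$ and $\hat n=\theta-C_1(E+\varepsilon)$, with $C_1$ a large constant. For small $E+\varepsilon$ both numbers are positive. Since $g\ge1$, inequality (6) holds whenever $\int\nu_2^Tv'\ge0$, and (7) holds whenever $\int\nu_1^Tx'\ge0$.

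Take $y,u,p,q,\mathfrak K_1,\mathfrak K_2$ to be zero, let $\eta_1=x'-u$ and $\eta_2=v'-y$, and put
$$\mathfrak H_1=h_1+e_1(t)^Tp,\qquad \mathfrak H_2=h_2+e_2(t)^Tq.$$
Choose the constants $h_i$ so that the objective values are $\hat m,\hat n$. Choose the smooth functions $e_i$ so that $\mathcal R_1=-\nu_2$ and $\mathcal R_2=\nu_1$. Both points are feasible. The implications in Definition 3.1 do not depend on $p,q$, and we have just verified them. Letting $\varepsilon\to0$ completes the proof. □

**Remark 3.4.** The lower bounds below also apply to the multiobjective pair of [4]. Take $k$ copies of the objective and normalize the weights by $\sum\lambda^j=1$. Then (6) and (7) hold for the weighted averages of $\hat m^j,\hat n^j,w^j,z^j$. Thus the same bounds hold for $\sum\lambda^j(\hat m^j-\hat n^j)$ when each $(w^j,z^j)$ has variation at most $N$.

## 4. Limits of the weak duality theorem

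**Theorem 4.1** (Lower bound for convex sets). *There is a regular problem with $n=m=5$ and polynomial $f,g$ such that*
$$\Gamma(N)\ge cN^{-2}(\log N)^{-8}\qquad(N\ge2).$$

*Proof.* Let $T=1$, and put
$$\rho(t)=t^2(1-t)^2,\qquad \chi_j(t)=\cos(2^{j+1}\pi t),\qquad \vartheta=\sum_{j\ge1}j^{-2}\chi_j.$$
Let the orthonormal frame $(\psi_1,\psi_2,\psi_3)$ of $\mathbb R^3$ solve
$$\dot\psi_1=\psi_2,\qquad\dot\psi_2=-\psi_1+\vartheta\psi_3,\qquad\dot\psi_3=-\vartheta\psi_2,$$
with $\psi_1(1/2)=(1,1,1)/\sqrt3$. Since $|\dot\psi_1|=1$, every coordinate of $\psi_1$ exceeds $1/20$ on $\mathcal I$. Put $\xi_0=\rho\,(1,t,\psi_1)\ge0$ and
$$\sigma=D^2(\rho\psi_1)=(\ddot\rho-\rho)\psi_1+2\dot\rho\psi_2+\rho\vartheta\psi_3.$$
By Taylor's formula, there is $C_0$ such that, for all $s,t\in\mathcal I$,
$$\big|\sigma(s)^T\psi_1(t)-(\ddot\rho-\rho)(s)-2\dot\rho(s)(t-s)\big|\le C_0(t-s)^2.$$
Define polynomials $\alpha,\beta$ by the following identity, whose right side is affine in $t$:
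$$\alpha(s)+\beta(s)t=C_0(2st-s^2)-(\ddot\rho-\rho)(s)-2\dot\rho(s)(t-s).$$
For $\bar z=(\alpha,\beta,\sigma)$ we obtain
$$\bar z(s)^T\xi_0(t)\le C_0t^2\rho(t)=\bar z(t)^T\xi_0(t).$$
Hence $\bar z(t)\in\partial\mathcal S(\xi_0(t)|B)$, where $B=\operatorname{conv}\bar z(\mathcal I)$ is compact. The function $a_0=\bar z-\ddot\xi_0$ is a polynomial, because its last three coordinates vanish. Thus (5) holds with $M_0$ the identity, and Remark 2.4 gives a regular problem with $\bar\mu_2=\bar z$.

Consider a certificate with $\operatorname{Var}z\le N$. For $0<\varepsilon\le1/20$, take
$$\varphi=\varepsilon\rho\chi_j\,(0,0,\psi_3).$$
Then $\bar y+\varphi\ge0$ and $\|\dot\varphi\|^2\le C\varepsilon^24^j$. The $l$th Fourier coefficient of $\rho^2$ is $O(1/|l|)$, so
$$\int\bar z^T\varphi=\varepsilon\int\rho^2\vartheta\chi_j
=\varepsilon\Big(\frac1{2j^2}\int\rho^2+O(2^{-j})\Big).$$
The function $z^T(0,0,\rho\psi_3)$ has variation at most $CN$. Integration by parts gives $|\int z^T\varphi|\le C\varepsilon N2^{-j}$.

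Let $j$ be the least positive integer with $2^jj^{-2}\ge C_1N$, where $C_1$ is large. Since $(\bar z-z)^T\bar y\ge0$, the expression in braces in (8) is at least
$$c\varepsilon j^{-2}-C\varepsilon^24^j.$$
Take $\varepsilon=c_1j^{-2}4^{-j}$ with $c_1$ small. Lemma 3.2 gives $\hat m-\hat n\ge cj^{-4}4^{-j}$. The choice of $j$ implies $j\le C\log N$ and $2^j\le CNj^2$, and the result follows. □

The set $B$ above is irregular. The next result shows that the gap also stays positive for linear images of boxes.

**Theorem 4.2** (Lower bound for polytopes). *For every integer $r\ge1$, there is a regular problem with $n=m=2r+2$, polynomial $f,g$, and a parallelotope $\hat B=\hat D$, such that for all large $N$,*
$$\exp(-CN^{1/r})\le\Gamma(N)\le\exp(-cN^{1/r}).$$

*Proof.* Let $T=6$. Identify $\mathbb R^2$ with $\mathbb C$, and write
$$\operatorname{sgn}\zeta=\operatorname{sgn}\operatorname{Re}\zeta+i\operatorname{sgn}\operatorname{Im}\zeta,\qquad \operatorname{sgn}0=0.$$
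This vector belongs to $\partial\mathcal S(\zeta|[-1,1]^2)$.

*Step 1: a basic arc.* For $0\le s\le2$, define
$$1025\,Z(1+s)=10+(26+12i)s+\tfrac12(-31+33i)s^2.$$
Its real and imaginary parts are positive for $0<s<2$. At $s=2$ the right side equals $90i$, and its derivative equals $-36+78i$. Hence $Z(3)=9iZ(1)$ and $\dot Z(3)=3i\dot Z(1)$.

Extend $Z$ by $Z(3t)=9iZ(t)$ for $t>0$, and by zero for $t\le0$. Then $Z$ is $C^1$ with bounded second derivative. Since $(1-32i)(-31+33i)=1025(1+i)$,
$$\operatorname{sgn}Z=(1-32i)\ddot Z=i^l(1+i)\quad\text{on }(3^l,3^{l+1}),\quad l\in\mathbb Z.\tag{9}$$
Put $U(t)=Z(t)$ for $t\le1$, $U(t)=Z(6-t)$ for $t\ge5$, and
$$1025\,U(t)=10+\tfrac14(26+12i)(t-1)(5-t)\qquad(1\le t\le5).$$
The function $U$ is $C^1$ and is supported on $[0,6]$. On $(1,5)$ we have $\operatorname{sgn}U=1+i$ and $(1-32i)\ddot U=(-1+2i)/5$. Consequently, almost everywhere,
$$\operatorname{sgn}U=(1-32i)\ddot U+\kappa\mathbf 1_{(1,5)},\qquad\kappa=(6+3i)/5.\tag{10}$$

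*Step 2: nesting the arcs.* For $J=[t_0,t_0+6h]$, put
$$J^\circ=(t_0+h,t_0+5h),\qquad U_J(t)=h^2U((t-t_0)/h).$$
For $l\ge0$, the *children of index $l$* of $[0,6]$ are $9^{-l}[1/6,7/6]$ and its reflection about $3$. All these intervals are pairwise disjoint and lie in $[0,6]$. Children of other intervals are defined by rescaling.

Let $\ell(\zeta)=\frac12(\operatorname{Re}\zeta-\operatorname{Im}\zeta)$. For $J=9^{-l}[1/6,7/6]$ we have $J^\circ=9^{-l}(1/3,1)$. Hence (9) gives
$$\ell(\operatorname{sgn}U)=\sum_J(-1)^{l(J)}\mathbf 1_{J^\circ},\tag{11}$$
where $J$ runs over the children of $[0,6]$ and $l(J)$ is its index.

Let $\mathcal J_1=\{[0,6]\}$, and let $\mathcal J_{j+1}$ consist of all children of members of $\mathcal J_j$. Each $J\in\mathcal J_j$ thus carries $j-1$ indices. Let $\epsilon_J$ be $-1$ raised to their sum, and define
$$\zeta^j=\sum_{J\in\mathcal J_j}\epsilon_JU_J,\qquad\sigma^j=\operatorname{sgn}\zeta^j\qquad(1\le j\le r).$$
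The summands have disjoint supports and uniformly bounded second derivatives, so the series converges in $W^{2,1}(\mathbb R)$ to an element of $W^{2,\infty}(\mathbb R)$. With $\sigma^0=\mathbf 1_{(1,5)}$, equations (10) and (11) give
$$\sigma^1=(1-32i)\ddot\zeta^1+\kappa\sigma^0,\qquad
\sigma^{j+1}=(1-32i)\ddot\zeta^{j+1}+\kappa\,\ell(\sigma^j).\tag{12}$$

*Step 3: polynomial forcing.* Put $s=t-3$. Let $\Psi=s^2/2-2$ for $|s|\le2$, and $\Psi=2|s|-4$ otherwise. Then $\ddot\Psi=\sigma^0$. The function
$$\Psi_1=\Psi+(s^2-4)(s^2-39)/75$$
vanishes at $s=\pm2$, and it vanishes with its derivative at $s=\pm3$. Hence, for large $C_1$,
$$\zeta^0=\Psi_1+C_1(4-s^2)(9-s^2)^2$$
has the sign of $4-s^2$ for $|s|<3$. Therefore $\sigma^0\in\partial\mathcal S(\zeta^0|[0,1])$, and $\sigma^0-\ddot\zeta^0$ is a polynomial.

Put $\zeta=(\zeta^0,\dots,\zeta^r)$, $\bar\sigma=(\sigma^0,\dots,\sigma^r)$ and $B_1=[0,1]\times[-1,1]^{2r}$. Successive substitution in (12) gives
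$$\bar\sigma=M_1\ddot\zeta+a_1\in\partial\mathcal S(\zeta|B_1).$$
Here $a_1$ is a polynomial and $M_1$ is block lower triangular. Each diagonal block has the identity as its symmetric part.

*Step 4: coercivity and nonnegativity.* Let $\Delta$ multiply block $j$ by $\delta^j$, where $\delta>0$. The off-diagonal blocks of $\Delta^{1/2}M_1\Delta^{-1/2}$ tend to zero with $\delta$. We can therefore fix $\delta$ so that $\Delta M_1$ is coercive.

Since $\zeta,\dot\zeta$ vanish at both ends and $\ddot\zeta$ is bounded, we can choose $\rho=C_2t^2(6-t)^2\ge|\zeta|$. Let $e=(1,\dots,1)\in\mathbb R^{2r+1}$ and $W(x_0,x')=(x_0,x'-x_0e)$. Put
$$\xi_0=(\rho,\zeta+\rho e),\qquad M_0=W^T\operatorname{diag}(1,\Delta M_1)W,$$
$$a_0=W^T(-\ddot\rho,\Delta a_1),\qquad B=W^T(\{0\}\times\Delta B_1).$$
Then $\xi_0\ge0$, $W\xi_0=(\rho,\zeta)$ and
$$M_0\ddot\xi_0+a_0=W^T(0,\Delta\bar\sigma)\in\partial\mathcal S(\xi_0|B).$$
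Remark 2.4 now gives the required problem.

*Step 5: the lower bound.* In a certificate with $\operatorname{Var}z\le N$, write $z=W^T(0,\Delta\sigma)$ with $\sigma(t)\in B_1$. Let $\chi=\operatorname{Re}\zeta^r$, and let $\tau(t)\in[-1,1]$ be the corresponding coordinate of $\sigma$. Then $\operatorname{Var}\tau\le CN$. Every coordinate contributes a nonnegative amount to $(\bar\sigma-\sigma)^T\Delta\zeta$. Thus Lemma 3.2, with $\varphi=0$, gives
$$\hat m-\hat n\ge c\int(|\chi|-\tau\chi).\tag{13}$$

There are $(2l_0)^r$ disjoint intervals in $\mathcal J_{r+1}$ whose indices are all less than $l_0$. Each has length at least $c9^{-rl_0}$. Choose $l_0\le CN^{1/r}$ with $(2l_0)^r>\operatorname{Var}\tau$. On one of these intervals $J$, the oscillation of $\tau$ is less than $1$. Hence either $\tau\le1/2$ throughout $J$, or $\tau\ge-1/2$ throughout $J$.

Identify $J$ affinely with $[1/6,7/6]$, reversing orientation for a reflected child. By self-similarity, $\chi$ becomes $\pm|J|^2\operatorname{Re}Z$ on $[1/6,1]$. By (9), $\operatorname{Re}Z$ is negative on $(1/6,1/3)$ and positive on $(1/3,1)$. The positive and negative parts of $\chi$ therefore both have integral at least $c|J|^3$ over $J$. Now (13) gives
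$$\hat m-\hat n\ge c9^{-3rl_0}\ge\exp(-CN^{1/r}).$$

*Step 6: the upper bound.* For $1\le j\le r$, retain $\sigma^j$ only on the members $J$ of $\mathcal J_j$ whose indices are all less than $l_0$, and only at distance at least $9^{-l_0}|J|$ from their ends. Replace it by zero elsewhere, and leave $\sigma^0$ unchanged.

By (9), each retained interval contributes $O(l_0)$ to the variation, so the total variation is $O(l_0^r)$. The children of index at least $l_0$ occupy a fraction $O(9^{-l_0})$ of their parent. Hence the change has $L^1$ norm $O(9^{-l_0})$. Lemma 3.3, with $\nu=0$, gives $\Gamma(Cl_0^r)\le C9^{-l_0}$ for large $l_0$. Since $\Gamma$ is nonincreasing, the proof is complete. □

**Corollary 4.3.** *In either example, no certificate with multipliers of bounded variation has $\hat m=\hat n$. With the constant multipliers of [4], the gap has a positive lower bound independent of the higher-order functions and of $\eta_1,\eta_2$.*

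*Proof.* The function $\Gamma$ is nonincreasing and is positive for all large $N$. □

## 5. Sharpness of the lower bounds

**Theorem 5.1** (Upper bound for convex sets). *Every regular problem satisfies $\Gamma(N)\le CN^{-2}$ for all large $N$.*

*Proof.* Let $\mathcal A_h$ denote averaging over $[t-h,t+h]$ after even reflection at the ends of $\mathcal I$. This operator is self-adjoint on $L^2(\mathcal I)$. The function $\omega=\mathcal A_h\bar\omega$ takes values in $\Omega$ and satisfies
$$\operatorname{Var}\omega\le C/h,\qquad\Big|\int_0^t(\bar\omega-\omega)\Big|\le Ch.$$
Since $\bar\xi\in W^{2,\infty}$, the difference $\bar\xi-\mathcal A_h\bar\xi$ is $O(h^2)$ on $[h,T-h]$ and $O(h)$ elsewhere. Therefore
$$\int(\bar\omega-\omega)^T\bar\xi=\int\bar\omega^T(\bar\xi-\mathcal A_h\bar\xi)=O(h^2).$$
Apply Lemma 3.3 with $\nu=\bar\nu$ and $h=C/N$. □

For the rest of this section, $\hat B$ and $\hat D$ are polytopes. Choose $\varrho$ with $|\bar\nu|\le\varrho$ and put $P=\Omega-[0,\varrho]^d$. By (2), $\bar\mu\in\partial\mathcal S(\bar\xi|P)$. We will divide time into intervals on which $\bar\mu$ lies in successively smaller faces of $P$.

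For a nonempty face $F$ of $P$, possibly $P$ itself, let $V_F$ be the linear space parallel to $F$. Let $\Pi_F$ be the orthogonal projection onto $V_F$, and put $\zeta_F=\Pi_F\bar\xi$. An interval has *type $F$* if $\bar\mu\in F$ almost everywhere on it.

**Lemma 5.2.** *For each face $F$ there is a Lipschitz map $\mu_F:\mathcal I\to F$ such that the following hold for all intervals $J$ of type $F$ and all $0<\varepsilon<1/2$, with $C$ independent of $J$ and $\varepsilon$.*

(a) $\displaystyle\int_J\frac{|\dot\zeta_F|}{|\zeta_F|+\varepsilon}\le C\log(1/\varepsilon)$.

(b) *If $|\zeta_F|\le2\varepsilon$ on $J$, then $|\int_{J'}(\bar\mu-\mu_F)|\le C\sqrt\varepsilon$ for every subinterval $J'\subset J$.*

*Proof.* The assertions are trivial for a vertex. Otherwise write $\zeta=\zeta_F$ and fix $\mu_0\in F$. The restriction of $\Pi_FM^{-1}$ to $V_F$ is coercive, so it has a coercive inverse $R$. The polynomial
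$$a_F=\mu_0+R\Pi_FM^{-1}(a-\mu_0)$$
takes values in the affine hull of $F$. On $J$, equation (2) gives $R\ddot\zeta=\bar\mu-a_F$.

Let $\mu_F(t)$ be the point of $F$ nearest to $a_F(t)$, and put $\delta=a_F-\mu_F$. The map $\mu_F$ is Lipschitz. On $J$ we have
$$R\ddot\zeta+\delta=\bar\mu-\mu_F,\qquad
\zeta^T(\bar\mu-\mu_F)=\bar\xi^T(\bar\mu-\mu_F)\ge0.\tag{14}$$

Let $e_1,\dots,e_l\in V_F$ be outer normals to the facets of $F$, and let $e_0=0$. The functions $\gamma_i=e_i^Ta_F-\mathcal S(e_i|F)$ are polynomials. Hoffman's bound [6] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus $|\delta|\le C\max_i\gamma_i$.

Divide $J$ into a bounded number of intervals on each of which one $\gamma_i$ is maximal. On such an interval, $\gamma=\gamma_i$ and $h=e_i^TR\zeta$ satisfy
$$\gamma\ge0,\qquad|\delta|\le C\gamma,\qquad\ddot h\le-\gamma.\tag{15}$$

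(a) Since $h$ is concave, a further bounded subdivision gives intervals $[t_0,t_1]$ on which neither $h$ nor $\dot h$ changes sign. Reversing time if necessary, assume that $|h|$ is nondecreasing. Put $\beta(t)=\int_{t_0}^t\gamma$. We claim that
$$\int_{t_0}^t\beta\le C|h(t)|\le C|\zeta(t)|.\tag{16}$$
If $h\le0$ and $\dot h\le0$, this follows by integrating (15) twice.

If $h\ge0$ and $\dot h\ge0$, then $\dot h(t)\ge\int_t^{t_1}\gamma$. For $t$ in the first half of the interval, this integral is at least $c\beta(t_1)$. Indeed, on polynomials of bounded degree, the $L^1$ norms over an interval and over its second half are equivalent, with constants depending only on the degree. Integrating, and using monotonicity on the second half, gives $h(t)\ge c\beta(t_1)(t-t_0)$ throughout. This proves (16).

Now define
$$\Phi(t)=\zeta(t)^T\Big(R\dot\zeta(t)+\int_{t_0}^t\delta\Big)+C_1\int_{t_0}^t\beta^2,\qquad s=|\dot\zeta|+\beta.$$
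By (14) and (15), for a sufficiently large constant $C_1$,
$$\dot\Phi\ge c|\dot\zeta|^2-C|\dot\zeta|\beta+C_1\beta^2\ge cs^2.$$
Since $\beta$ is nondecreasing, (16) gives $\int_{t_0}^t\beta^2\le C\beta|\zeta|$. Hence $|\Phi|\le C|\zeta|s$.

Where $s\ge\varepsilon$, we have $|\Phi|+\varepsilon^2\le C(|\zeta|+\varepsilon)s$. Where $s<\varepsilon$, the integrand in (a) is at most $1$. In both cases,
$$\frac{|\dot\zeta|}{|\zeta|+\varepsilon}\le1+C\frac{\dot\Phi}{|\Phi|+\varepsilon^2}.$$
The function $\Phi$ is nondecreasing and uniformly bounded. Integration proves (a).

(b) If $|J|\le\sqrt\varepsilon$, the assertion follows from the boundedness of $F$. Otherwise, Taylor's formula with step $\sqrt\varepsilon/2$ and the bound on $\ddot\zeta$ give $|\dot\zeta|\le C\sqrt\varepsilon$ on $J$. Integrating $|\delta|\le-C\ddot h$ over each interval in (15), we get $\int_J|\delta|\le C\sqrt\varepsilon$. The first relation in (14) now proves (b). □

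**Theorem 5.3** (Upper bound for polytopes). *If $\hat B$ and $\hat D$ are polytopes, then every regular problem satisfies*
$$\Gamma(N)\le\exp(-cN^{1/(n+m)})$$
*for all large $N$.*

*Proof.* Let $F$ be a face of positive dimension. A unit vector of $V_F$ exposes a proper face of $F$, and that face contains the faces exposed by all nearby vectors. By compactness and homogeneity, there is $\tau\in(0,1]$ with the following property. For every $F$ and every nonzero $\zeta_0\in V_F$, the faces exposed by the vectors of $V_F$ within distance $\tau|\zeta_0|$ of $\zeta_0$ all lie in one proper face of $F$.

Fix a small $\varepsilon>0$. By Lemma 5.2(a), an interval of type $F$ can be divided into at most $C\log(1/\varepsilon)$ pieces, on each of which
$$\int\frac{|\dot\zeta_F|}{|\zeta_F|+\varepsilon}\le\frac\tau4.$$
Let $\zeta_0$ be the initial value of $\zeta_F$ on a piece. There $|\zeta_F|+\varepsilon\le e^{1/4}(|\zeta_0|+\varepsilon)$, and hence
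$$|\zeta_F-\zeta_0|\le\tfrac\tau2(|\zeta_0|+\varepsilon).$$
If $|\zeta_0|<\varepsilon$, then $|\zeta_F|\le2\varepsilon$ on the piece, and we keep it. Otherwise the piece has the type of a proper face of $F$, because $\bar\mu$ maximizes the scalar product with $\zeta_F$ over $F$. We then repeat the subdivision with that face.

Start with $\mathcal I$, which has type $P$. For a vertex $\zeta_F=0$, so the process ends after at most $d$ rounds. It produces at most $C\log^d(1/\varepsilon)$ intervals, each having a type $F$ with $|\zeta_F|\le2\varepsilon$. Put $\mu=\mu_F$ on each of them. By (14) and Lemma 5.2(b),
$$\operatorname{Var}\mu\le C\log^d(1/\varepsilon),\qquad
E(\mu)\le C\varepsilon+C\varepsilon\log^{2d}(1/\varepsilon)\le C\sqrt\varepsilon.$$

The map $(\omega,\nu)\mapsto\omega-\nu$ from $\Omega\times[0,\varrho]^d$ onto $P$ has a Lipschitz right inverse. To obtain one, triangulate $P$, choose preimages of the vertices, and extend affinely. We can therefore write $\mu=\omega-\nu$ with $\omega(t)\in\Omega$, $\nu\ge0$ and $\operatorname{Var}\omega\le C\operatorname{Var}\mu$. Lemma 3.3 gives
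$$\Gamma\big(C\log^d(1/\varepsilon)\big)\le C\sqrt\varepsilon.$$
Taking $\log(1/\varepsilon)=(N/C)^{1/d}$ completes the proof. □

## 6. Conclusion

For regular problems, the variation of the multipliers limits the accuracy of higher-order symmetric duality, whichever higher-order functions are used. Over all compact convex sets, the optimal power of $N$ is $-2$. For polytopes, the worst decay is a stretched exponential. When $n=m=2r+2$, the best exponent valid for all such problems lies between $1/(4r+4)$ and $1/r$; we have not determined its exact value.

The upper bounds use higher-order functions fitted to the problem. They show how sharp the lower bounds are, and they do not assert the additional hypotheses of [4, Thm. 3.2]. By Corollary 4.3, even polynomial integrands, polyhedral sets and strong convexity–concavity do not guarantee a pair with equal values that satisfies the weak duality hypotheses of Definition 3.1 with piecewise smooth multipliers.
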